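# Linking Users Across Domains with Unknown Visit Rates: When Self-Tuning Is Free in the Poisson Model

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two services that each record some of a person's visits may hold enough information to link that person's accounts. Riederer, Kim, Chaintreau, Korula and Lattanzi proposed a Poisson model for this situation. They showed that the true matching maximizes an expected score computed from the model's parameters. Later work on database alignment gives exact recovery with high probability, again with known parameters. Location data, however, has one unknown rate for every place and time, and many of these rates cannot be estimated.

We determine when this ignorance raises the threshold for exact recovery. The two domains contain the same $n$ users, who share one arbitrary vector of visit rates. Visits are recorded with probabilities $p_1,p_2$ bounded away from one. Let $\mathcal J$ be the cycle mutual information of a user's two records. If $n\max(p_1,p_2)\to\infty$, a polynomial-time algorithm with no seeds and no knowledge of the parameters links every user with high probability once $\mathcal J\ge(2+\varepsilon_0)\ln n$, for any fixed $\varepsilon_0>0$. The constant 2 is optimal even for an oracle that knows all parameters. If $n\max(p_1,p_2)$ is bounded, every algorithm that is not given the rates needs a strictly larger constant on some rate vectors.

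## 1. INTRODUCTION

A card payment and a geotagged photograph can be two traces of a single visit. When such coincidences accumulate, they connect accounts that their owner meant to keep apart. The value of a coincidence depends on where it happens: a deserted street says much more than a stadium. An attacker is rarely told how popular each place is at each hour. This paper asks whether an attacker who sees only the two anonymous datasets needs more data than one who knows the model that generated them.

Riederer et al. [10] introduced the model we study, together with a maximum weight matching algorithm. Their correctness result says that true pairs have positive expected score and false pairs do not. It assumes known parameters, and its proof assumes small rates. They validate a tuning procedure experimentally. A general theorem of Cullina, Mittal and Kiyavash [4] strengthens the guarantee to exact recovery with high probability, but it also requires the parameters.

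Three obstacles arise when the parameters are unknown. First, the number of rates is unrestricted, and a bin with one or two records says little about its rate. Second, estimated weights depend on the very records being matched, which destroys the product structure behind the usual union bound. Third, the marginal distributions do not identify the recording probabilities, as observed in [10].

Our contributions are the following. All assume that $p_1,p_2$ are bounded away from one.

- **A self-tuned algorithm at the oracle threshold (Theorem 1).** If $n\max(p_1,p_2)\to\infty$, it recovers the whole matching with high probability when $\mathcal J\ge(2+\varepsilon_0)\ln n$, for any number of bins and any rates. If $n\max(p_1,p_2)\ge(\ln n)^{30}$, then $2\ln n+5\ln\ln n$ suffices. For comparison, the oracle fails at $2\ln n-5\ln\ln n$ (Theorem 2).
- **The exact condition for self-tuning to be free (Theorem 3).** If $n\max(p_1,p_2)$ is bounded, not knowing the rates raises the worst-case constant above 2. If it tends to zero, no constant suffices.
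- **An analysis of data-dependent weights.** Real-rootedness of the score polynomial makes the score stable under parameter errors. A reflection cancels the first-order effect of those errors, and a shortcut argument reduces long error cycles to short ones.

## 2. RELATED WORK

*Known distributions.* Cullina, Mittal and Kiyavash [4] introduced cycle mutual information. They proved that maximum likelihood succeeds when it exceeds $2\ln n$ by a diverging amount, and gave a first-order converse for i.i.d. coordinates with a fixed finite law. Gaussian features are treated in [5], and Wang and Hu [11] prove converses for more general i.i.d. coordinates. We use the cycle bound and the second moment argument of [4]. Theorem 2 serves only as a benchmark.

*Unknown distributions.* Bakirtas and Erkip [2] attain the matching capacity without knowing the distribution, for i.i.d. finite-alphabet entries, using seeds when the entries are noisy. Closest in aim to our work, Wang and Hu [12] study an unknown Gaussian law. In dimension $o(\sqrt{n\ln n})$ they attain the known-law thresholds, including the exact recovery threshold under weak correlation. They also show that an unknown geometry has a cost in higher dimension. Their general decoder searches over matchings. Neither result covers our setting, where the coordinates are counts with different unknown laws and their number is unrestricted. We know of no earlier high-probability guarantee for the model of [10] with unknown parameters.

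*Linking rules.* Giving more weight to rare agreements goes back at least to Fellegi and Sunter [6], and is central to the attack of Narayanan and Shmatikov [9]. Kim [8] treats sequences with few or no common events. Estimating the recording probabilities from a preliminary matching is an idea of [10]. We give a version that can be proved correct.

## 3. LOCATION-BASED RECONCILIATION

### 3.1 Problem Formulation and Model

Each domain has $n$ accounts, labeled $1,\dots,n$. A uniformly random permutation $\sigma_I$ maps each account of domain 1 to the same user's account in domain 2. Space and time are divided into a finite set $B$ of bins. We observe the numbers of actions $X_u(b)$ in domain 1 and $Y_v(b)$ in domain 2. An algorithm *succeeds* if it outputs $\sigma_I$.

### 3.2 Mobility Model and Assumptions

As in [10], each user visits bin $b$ a Poisson number of times with mean $\lambda_b>0$. Each visit is recorded in domain $i$ with probability $p_i$. All these choices are independent. We assume
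$$0<p_1,p_2\le\bar p<1$$
for a fixed $\bar p$, which the algorithm need not know. The bins, rates and recording probabilities may all depend on $n$. Positive constants $c,C$ depend only on $\bar p$. Write
$$q_i=1-p_i,\qquad \bar\omega=n\max(p_1,p_2).$$

Consider a bin of rate $\lambda$. A user's visits recorded only in domain 1, only in domain 2, and in both are independent Poisson counts, with respective means
$$\alpha=\lambda p_1q_2,\qquad\beta=\lambda q_1p_2,\qquad\gamma=\lambda p_1p_2 .$$
Let $P(x,y)$ be the law of the user's two action counts, and let $z(x,y)=\sqrt{P(x,y)}$. The cycle mutual information [4] of the bin, and that of the whole record, are
$$J(\lambda)=-\ln\operatorname{tr}\big((zz^{\mathsf T})^2\big),\qquad \mathcal J=\sum_{b\in B}J(\lambda_b).$$

## 4. ALGORITHM AND ANALYSIS

### 4.1 Algorithm

The score in [10] is the logarithm of $\phi(x,y)=P(x,y)/(P_X(x)P_Y(y))$, evaluated by truncating infinite series. The classical form of the bivariate Poisson law [3] makes truncation unnecessary. Define
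$$F_\theta(x,y)=\sum_{j=0}^{\min(x,y)}\binom xj\binom yj j!\,\theta^j,\qquad f_\theta=\ln F_\theta .$$

**Lemma 1.** *With $\theta=1/(\lambda q_1q_2)$, we have $\phi(x,y)=e^{\gamma}q_2^xq_1^yF_\theta(x,y)$.*

*Proof.* Summing over the number of visits recorded twice gives
$$P(x,y)=e^{-\alpha-\beta-\gamma}\frac{\alpha^x\beta^y}{x!\,y!}F_{\gamma/(\alpha\beta)}(x,y).$$
Divide by the Poisson marginals, whose means are $\alpha+\gamma$ and $\beta+\gamma$. □

The factor $e^\gamma q_2^xq_1^y$ contributes equally to all perfect matchings, so only $\theta$ matters. Let $N_b=\sum_uX_u(b)$. In bin $b$ the correct parameter is $s^*/\mathbb EN_b$, where
$$s^*=\frac{np_1}{q_1q_2}$$
is common to all bins. This suggests the one-parameter family of weights
$$w_s(u,v)=\sum_{b:\,N_b>0}f_{s/N_b}\big(X_u(b),Y_v(b)\big).$$
Fix a sequence $\eta\to0$ with $\eta\ln n\to\infty$. The default choice is $\eta=\ln\ln n/\ln n$.

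**Algorithm 1: Self-tuned reconciliation**

1. Call the domain with more actions domain 1.
2. Put each bin in a set $B_0$ independently with probability $\eta$.
3. For each $s$ with $\ln s\in n^{-1/10}\mathbb Z\cap[0,2\ln n]$, compute a maximum weight perfect matching $\pi_s$ for $w_s$, using only the bins outside $B_0$.
4. With $\tilde X_u(b)=X_u(b)-N_b/n$ and $r_b=1/(N_b+\sqrt n)$, set
$$\hat p_2=\max_s\frac{\sum_{b\in B_0}r_b\sum_u\tilde X_u(b)Y_{\pi_s(u)}(b)}{\sum_{b\in B_0}r_b\sum_u\tilde X_u(b)^2},\qquad \hat p_1=\hat p_2\,\frac{\sum_{b,u}X_u(b)}{\sum_{b,v}Y_v(b)} .$$
5. Return $\pi_s$ for the grid point nearest, in logarithmic scale, to $\hat s=n\hat p_1/((1-\hat p_1)(1-\hat p_2))$.

If an estimate $\hat p_i$ is undefined or lies outside $(0,1)$, the output is arbitrary. The algorithm solves $O(n^{1/10}\ln n)$ assignment problems. Its number of real arithmetic operations is polynomial in $n$ and the number of recorded actions.

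### 4.2 Relation to Maximum Likelihood

For the analysis, relabel the accounts so that $\sigma_I$ is the identity. Let $P_\pi$ be the law of all counts in one bin when the true matching is $\pi$. By Lemma 1,
$$L:=\ln\frac{P_\pi}{P_{\rm id}}=\sum_u\big[f_\theta(X_u,Y_{\pi(u)})-f_\theta(X_u,Y_u)\big].$$
As in [4], the affinity $Z_\pi=\sum\sqrt{P_{\rm id}P_\pi}$ has one factor $\operatorname{tr}((zz^{\mathsf T})^\ell)$ for each $\ell$-cycle of $\pi$. The operator $zz^{\mathsf T}$ is positive semidefinite with trace one. Comparing the $\ell$-norm and the 2-norm of its eigenvalues gives
$$Z_\pi\le e^{-kJ/2}\quad\text{if $\pi$ moves $k$ accounts,}\tag{1}$$
with equality for a transposition.

Exchanging the partners of two accounts changes the weight of a matching by a *rectangle*
$$R_\theta=f_\theta(x,y)+f_\theta(x',y')-f_\theta(x,y')-f_\theta(x',y).$$
A small relative error in $\theta$ causes a small relative error in every rectangle, however large the counts are.

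**Lemma 2.** *For all counts and all $\theta,\theta'>0$:*

*(a) $\min(x,y)\ln(1+\theta)\le f_\theta(x,y)\le y\ln(1+\theta x)$, and likewise with $x,y$ exchanged.*

*(b) $|R_\theta|\le|x-x'|\ln(1+\theta|y-y'|)$.*

*(c) $R_{\theta'}$ has the sign of $R_\theta$, and $|R_{\theta'}-R_\theta|\le(e^{3|\ln(\theta'/\theta)|}-1)|R_\theta|$.*

*Proof.* Part (a) follows from the binomial theorem, since $1\le j!\binom xj\le x^j$ for $j\le x$.

The polynomial $F_\theta(x,y)$ counts the partial matchings of the complete bipartite graph $K_{x,y}$, with weight $\theta$ per edge. Let $M$ be the size of a matching drawn with these weights. Denote its mean, variance and third cumulant by $m,v,\kappa_3$. By the Heilmann–Lieb theorem [7], the generating polynomial of the matchings of a finite graph has only real negative roots. Thus $M$ is distributed as a sum of $\min(x,y)$ independent Bernoulli variables, and
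$$v\le\min(x,y)-m,\qquad|\kappa_3|\le v.\tag{2}$$
Adding a vertex on one or both sides gives
$$\frac{F_\theta(x+1,y)}{F_\theta(x,y)}=1+\theta(y-m),$$
$$\frac{F_\theta(x+1,y+1)}{F_\theta(x,y)}=\theta+\mathbb E\big[(1+\theta(y-M))(1+\theta(x-M))\big].$$
Put $r=1/\theta$. The unit rectangle $\rho$, with $x'=x+1$ and $y'=y+1$, therefore satisfies
$$e^{\rho}-1=\frac{r+v}{(r+y-m)(r+x-m)}>0.\tag{3}$$

The derivatives of $r,m,v$ with respect to $\ln r$ are $r,-v,-\kappa_3$. By (2), each of the three factors in (3) has logarithmic derivative at most 1 in absolute value. So replacing $\theta$ by $\theta'$ changes $e^\rho-1$ by a factor of at most $e^{3|\ln(\theta'/\theta)|}$ in either direction. By concavity of $\ln(1+\cdot)$, the same holds for $\rho$. Up to an overall sign, every rectangle is a sum of unit rectangles. This proves (c).

For (b), fix $x$ and let $g(y)=rF_\theta(x+1,y)/F_\theta(x,y)=r+y-m\ge r$. By (2) and (3),
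$$g(y+1)-g(y)=\frac{r+v}{r+x-m}\in(0,1].$$
Hence $|\ln g(y)-\ln g(y')|\le\ln(1+\theta|y-y'|)$. Sum over the unit steps from $x$ to $x'$. □

### 4.3 Proof of Correctness

**Theorem 1.** *In the model of Section 3, suppose that $\bar\omega\to\infty$ and*
$$\big(1-2\eta-3\bar\omega^{-1/30}\big)\mathcal J-2\ln n\to\infty.\tag{4}$$
*Then Algorithm 1 succeeds with probability tending to one. In particular, each of the following conditions suffices:*

*(i) $\bar\omega\to\infty$ and $\mathcal J\ge(2+\varepsilon_0)\ln n$ for a fixed $\varepsilon_0>0$.*

*(ii) $\bar\omega\ge(\ln n)^{30}$ and $\mathcal J\ge(2+5\eta)\ln n$.*

We first fix the names of the domains. Put $\omega=np_1$, and assume that $\omega$ exceeds a sufficiently large constant depending on $\bar p$. Set
$$\delta=\omega^{-1/10},\qquad\varepsilon=\omega^{-1/30},\qquad K=\lfloor\omega^{1/25}\rfloor,\qquad a=1/\ln\omega .$$
The following moment estimates are proved in the appendix.

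**Lemma 3.** *(a) For every $\lambda>0$,*
$$\frac{\gamma}{1+6\lambda}\le J(\lambda)\le\min(2\gamma,\ Cp_1p_2).$$
*(b) Let $\lambda\ge\omega^{-3/4}$, and let $R$ be the rectangle formed with the true $\theta$ by two distinct accounts of each domain. Under any true matching, $\mathbb E\cosh(aR)\le1+CJ(\lambda)$.*

The central step shows that (1) survives when the weights are computed from the data being matched.

**Lemma 4.** *Fix $s$ with $|\ln(s/s^*)|\le\delta$, a bin of any rate $\lambda$, and a cycle $\pi$ of length $2\le k\le K$. Let $J=J(\lambda)$, and let $\Delta$ be the bin's contribution to the $w_s$-weight of $\pi$ minus that of the identity. Then*
$$\mathbb Ee^{\Delta/2}\le e^{-(1-\varepsilon)kJ/2}.\tag{5}$$
*If $k=2$, then also*
$$\mathbb Ee^{-a\Delta/4}\le e^{CJ\ln\omega}.\tag{6}$$

*Proof.* Note that $\omega/2\le s\le C\omega$. Let $T\sim\mathrm{Poisson}(k\lambda)$ be the number of visits made by the users on the cycle. Let $A$ be the event that these users together have at least one action in each domain. Let $N=N_b$, and let $N^\circ$ be the part of $N$ due to all other users. It is independent of the users on the cycle.

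Outside $A$ we have $\Delta=L=0$. A union bound over ordered pairs of visits, and Lemma 2(a) with $X_u\le N$, give
$$\Pr(A\mid T,N^\circ)\le T^2p_1p_2,\qquad|\Delta|\le T\ln(1+s).\tag{7}$$

**Light bins: $\lambda\le\omega^{-3/4}$.** Here the rate may be impossible to estimate, but any large weight will do.

The event $A\cap\{T=1\}$ has probability $k\gamma e^{-k\lambda}$. On it, $e^{\Delta/2}=(1+s/N)^{-1/2}$ with $N=1+N^\circ$. By Jensen's inequality, the conditional mean of this quantity is at most $\sqrt{(1+\omega\lambda)/s}\le2\omega^{-3/8}$.

Now suppose that $A$ holds, that $T=t\ge2$, and that $i$ of these visits are recorded twice. By Lemma 2(a), the true pairs have total weight at least $i\ln(1+s/N)$. There are at most $t+i$ actions, so the false pairs have total weight at most $\frac{t+i}2\ln(1+ts/N)$. Thus $e^{\Delta/2}\le(1+s)^{t/4}t^{t/2}$. Since $k\lambda(1+s)^{1/4}\le1$,
$$\mathbb E[e^{\Delta/2};A,\,T\ge2]\le p_1p_2\sum_{t\ge2}\frac{\big(k\lambda(1+s)^{1/4}\big)^t\,t^{2+t/2}}{t!}\le Ck\gamma K\omega^{-1/4}.$$
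Altogether,
$$\mathbb Ee^{\Delta/2}\le1-k\gamma e^{-k\lambda}(1-2\omega^{-3/8})+Ck\gamma K\omega^{-1/4}\le1-(1-\varepsilon)k\gamma .$$
This gives (5), because $J\le2\gamma$. For $k=2$, (7) yields $\mathbb Ee^{-a\Delta/4}\le1+p_1p_2\mathbb E[T^2e^T]\le1+C\gamma$. This gives (6), because $\gamma\le7J$.

**Heavy bins: $\lambda>\omega^{-3/4}$.** Let $G=\{|N-\omega\lambda|\le\delta\omega\lambda\}$. If $G$ fails, then either $|N^\circ-\mathbb EN^\circ|$ or $T$ exceeds $\delta\omega\lambda/3$. By (7), the inequality $T^2\le4^T$, and Chernoff bounds,
$$\begin{aligned}\mathbb E[e^{|\Delta|/2};A\cap G^c]&\le p_1p_2\,e^{CK\lambda\sqrt\omega}\big(2e^{-c\delta^2\omega\lambda}+e^{-\delta\omega\lambda/3}\big)\\&\le3p_1p_2e^{-c\omega^{1/20}}\le\omega^{-1}Je^{-KJ}.\end{aligned}\tag{8}$$
The last step uses $p_1p_2\omega^{-3/4}/7\le J\le C$. Define $\tilde\Delta=\Delta$ on $G$ and $\tilde\Delta=L$ elsewhere. Up to the additive error (8), it suffices to bound the moments of $\tilde\Delta$.

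The cycle $\pi$ is a product of $k-1$ transpositions, so $L$ is a sum of $k-1$ rectangles $R_i$ on fixed accounts. On $G$, the ratio of $s/N$ to the true $\theta$ is $1+O(\delta)$. By Lemma 2(c),
$$|\tilde\Delta-L|/2\le\delta'S,\qquad\text{where}\quad S=\frac a{k-1}\sum_i|R_i|,\quad\delta'=C\delta K\ln\omega\le1 .$$

Index the cycle by $\mathbb Z_k$, with $\pi(u)=u+1$. Consider the reflection that replaces $X_u$ by $X_{-u}$ and $Y_u$ by $Y_{1-u}$. It exchanges the true and false pairs of the cycle and *preserves $N$*. It therefore negates both $L$ and $\tilde\Delta$, and preserves the law $Q=\sqrt{P_{\rm id}P_\pi}/Z_\pi$. Consequently,
$$\mathbb Ee^{\tilde\Delta/2}=Z_\pi\,\mathbb E_Q\cosh\frac{\tilde\Delta-L}2\le Z_\pi\,(\mathbb E_Q\cosh S)^{\delta'} .$$
The inequality uses $\cosh(\delta'S)\le(\cosh S)^{\delta'}$ and Jensen's inequality.

By convexity, $\cosh S$ is at most the average of the $\cosh(aR_i)$. Since $\sqrt{P_{\rm id}P_\pi}\le(P_{\rm id}+P_\pi)/2$, Lemma 3(b) gives $Z_\pi\mathbb E_Q\cosh S\le1+CJ$. With (1), we obtain
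$$\mathbb Ee^{\tilde\Delta/2}\le Z_\pi^{1-\delta'}e^{C\delta'J}\le e^{-(1-C\delta')kJ/2}.$$
Adding (8) multiplies this bound by at most $1+J/\omega$. As $\delta'/\varepsilon\to0$ when $\omega\to\infty$, this proves (5).

For $k=2$, put $g=-L$ and $\tilde g=-\tilde\Delta$. They have the same sign, and $|\tilde g|\le2|g|$. The reflection multiplies the probability of an outcome by $e^{-g}$. Pairing each outcome with its reflection gives
$$\begin{aligned}\mathbb Ee^{a\tilde g/4}-1&=\mathbb E\big[(e^{a\tilde g/4}-1)(1-e^{-g-a\tilde g/4});\,g>0\big]\\&\le2\,\mathbb E\big[|g|(e^{a|g|/2}-1)\big]\le\frac Ca\,\mathbb E[\cosh(ag)-1].\end{aligned}$$
Lemma 3(b) and (8) now prove (6). □

Lemma 4 covers only cycles too short to influence the weights much. The next argument shows that this is enough.

**Proposition 1.** *Fix $s$ with $|\ln(s/s^*)|\le\delta$. Compute $w_s$ from a fixed set of bins with total information $\mathcal J'$. The true matching is the unique maximum weight perfect matching, except with probability at most $4n^2e^{-(1-2\varepsilon)\mathcal J'}$.*

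*Proof.* Put $\zeta=ne^{-(1-2\varepsilon)\mathcal J'/2}$. We may assume $\zeta\le1/2$. Let $d(u,v)=w_s(u,v)-w_s(u,u)$, and define the *gain* of a cycle as the sum of $d$ along it. Consider two events:

1. Every cycle of length $2\le k\le K$ has gain less than $-\varepsilon k\mathcal J'$.
2. Every transposition has gain at least $-\varepsilon K\mathcal J'$.

The bins are independent. By (5) and Markov's inequality, the first event fails with probability at most $\sum_{k\ge2}\zeta^k\le2\zeta^2$. By (6), the second fails with probability at most
$$n^2\exp\big(C\mathcal J'\ln\omega-a\varepsilon K\mathcal J'/4\big)\le n^2e^{-\mathcal J'}\le\zeta^2 .$$
When both hold, any distinct $u_1,\dots,u_K$ satisfy
$$\sum_{i<K}d(u_i,u_{i+1})+d(u_K,u_1)<-\varepsilon K\mathcal J'\le d(u_1,u_K)+d(u_K,u_1).$$
So replacing a path through $K$ accounts by the direct edge between its ends increases the gain. Repeated shortcuts turn any longer cycle into one of length between 3 and $K$. Hence every nontrivial cycle has negative gain, and so does every permutation other than the identity. □

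It remains to select $s$. Let $\mathcal J_0=\sum_{b\in B_0}J(\lambda_b)$. The next lemma is proved in the appendix.

**Lemma 5.** *Condition on $B_0$, and suppose that $\mathcal J_0\to\infty$. Except with probability $o(1)$, if some $\pi_s$ is the true matching, then $|\hat p_2/p_2-1|\le n^{-1/8}$.*

*Proof of Theorem 1.* By (4), $\mathcal J\ge2\ln n$ for large $n$. The total number of actions in domain $i$ is Poisson with mean $np_i\sum_b\lambda_b\ge n\mathcal J/2$. With high probability, the ratio of the two totals is therefore $(1+O(n^{-1/4}))p_1/p_2$. In particular, Step 1 selects a naming with $\omega\ge\bar\omega/2$. There are at most two such namings, so we may fix one.

The variable $\mathcal J_0$ has mean $\eta\mathcal J\to\infty$ and variance at most $C\eta\mathcal J$. With high probability it lies between $\eta\mathcal J/2$ and $2\eta\mathcal J$. Condition on such a $B_0$.

Between one and three grid points satisfy $|\ln(s/s^*)|\le n^{-1/10}$, and $n^{-1/10}\le\delta$. Apply Proposition 1 with $\mathcal J'\ge(1-2\eta)\mathcal J$ and $2\varepsilon\le3\bar\omega^{-1/30}$. By (4), all these grid points return the true matching with high probability.

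Lemma 5 then shows that $\hat p_2$ and $\hat p_1$ have relative error $O(n^{-1/8})$. Since $p_i\le\bar p$, so does $\hat s$. Step 5 therefore selects one of these grid points. Finally, each of (i) and (ii) implies (4) by substitution. □

## 5. COMPARISON AND CASE STUDIES

Our comparisons are mathematical, and we report no experiments. Both theorems of this section are proved in the appendix.

### 5.1 Comparison with the Oracle

**Theorem 2.** *If $\mathcal J\le2\ln n-5\ln\ln n$, every algorithm succeeds with probability tending to zero, even if it knows all parameters.*

Thus, when $\bar\omega\ge(\ln n)^{30}$, Algorithm 1 with the default $\eta$ is within $10\ln\ln n$ of the oracle, on every rate vector. This includes all fixed $p_1,p_2\in(0,1)$. Moreover, $\eta\ln n$ may diverge as slowly as we wish. In this range, Theorem 1(ii) therefore attains the known-parameter condition of [4] for any prescribed diverging margin.

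### 5.2 Sparse Visits

Suppose that $\max_b\lambda_b\to0$. For two users, $1-e^{-J}=\frac12\sum(\sqrt{P_{\rm id}}-\sqrt{P_{(12)}})^2$. Keeping only the four outcomes with one action in each domain gives
$$J\ge2e^{-2\lambda}\big(\sqrt{\gamma+\alpha\beta}-\sqrt{\alpha\beta}\big)^2=(2-o(1))\gamma .$$
With Lemma 3(a), this yields $\mathcal J=(2+o(1))p_1p_2\sum_b\lambda_b$. If $\bar\omega\to\infty$, the threshold for Algorithm 1 and for the oracle is therefore $\ln n$ expected visits per user that are recorded in both domains.

### 5.3 When Self-Tuning Has a Price

The hypothesis $\bar\omega\to\infty$ cannot be weakened.

**Theorem 3.** *Fix any sequence $(p_1,p_2)$ with $\bar\omega$ bounded. There is $\varepsilon_0>0$ with the following property. For every algorithm that is not given the rates, even one that knows $p_1,p_2$ and has unlimited time, there are bin sets and rate vectors with $\mathcal J\ge(2+\varepsilon_0)\ln n$ on which its success probability tends to zero. If $\bar\omega\to0$, this holds for every fixed $\varepsilon_0>0$.*

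On these instances the oracle succeeds with high probability, by (1) and the union bound of [4]. The gap comes from bins with exactly one action in each domain. Their evidence depends on their rate, which the data do not reveal.

## 6. CONCLUSION

In the Poisson model with recording probabilities bounded away from one, concealing the parameters leaves the first-order linking threshold unchanged for all rate vectors exactly when $n\max(p_1,p_2)\to\infty$. The results are asymptotic, and we have not optimized the exponents. Three questions remain: the exact threshold when $\bar\omega$ is bounded, the case of recording probabilities tending to one, and the extension to users with individual rates.

## 8. APPENDIX

### 8.1 Proof of Lemma 3

**Part (a).** For two users, let $D_X=X_1-X_2$, $D_Y=Y_1-Y_2$ and $S=D_XD_Y$. The mean of $S$ is $2\gamma$ under $P_{\rm id}$ and $-2\gamma$ under $P_{(12)}$. Under both laws, the fourth cumulant formula gives $\mathbb ES^2=2\gamma+4\lambda\gamma+8\gamma^2$. By Cauchy–Schwarz,
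$$(4\gamma)^2\le\sum\big(\sqrt{P_{\rm id}}-\sqrt{P_{(12)}}\big)^2\cdot\sum S^2\big(\sqrt{P_{\rm id}}+\sqrt{P_{(12)}}\big)^2\le8J\,\mathbb ES^2 .$$
Since $\gamma\le\lambda$, this proves the lower bound.

The law $P$ is at least $e^{-\gamma}$ times the product of the Poisson laws with means $\alpha$ and $\beta$. Hence $\|z\|_{\rm op}\ge e^{-\gamma/2}$, which gives $J\le2\gamma$.

It remains to show $J\le Cp_1p_2$ for $\lambda\ge1$. Let $g=\ln(P_{\rm id}/P_{(12)})$, so that $e^{-J}=\mathbb Ee^{-g/2}$. Use Jensen's inequality, pair outcomes by exchanging $Y_1$ and $Y_2$, and apply Lemma 2(b):
$$2J\le\mathbb Eg=\mathbb E[g(1-e^{-g});g>0]\le\mathbb Eg^2\le\theta^2\mathbb ES^2\le Cp_1p_2 .$$

**Part (b).** Let $D_X,D_Y$ now be the count differences that define $R$. Put $\psi(t)=|t|\ln(1+\theta|t|)$ and $\Psi(t)=t^2e^{a\psi(t)}$. Both functions are even and convex. Lemma 2(b) bounds $|R|$ by $\psi(D_X)+\psi(D_Y)$, and also by $|D_XD_Y|\ln(1+\theta)$. Therefore
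$$\cosh(aR)-1\le a^2\ln^2(1+\theta)\,\Psi(D_X)\Psi(D_Y).\tag{9}$$
Since $\theta\le C/\lambda\le C\omega$, we have $a\ln(1+\theta)\le C\min(1,1/\lambda)$.

Let $\xi$ be a Poisson variable of mean $\mu\le\lambda$, minus $\mu$. We claim that
$$\mathbb E\big[\xi^{2i}e^{2a\psi(4\xi)}\big]\le C(\mu+\mu^i),\qquad i=1,2.\tag{10}$$

Suppose first that $\mu\le1$. The Poisson value 0 contributes at most $C\mu^2$. At a value $j\ge1$ we have $2a\psi(4\xi)\le Cj+\frac j2\ln j$. These values contribute at most $\sum_{j\ge1}\mu^jj^4e^{Cj}j^{j/2}/j!\le C\mu$.

Suppose next that $\mu>1$. Then $\psi(4\xi)\le C|\xi|\ln(1+|\xi|/\mu)$. The Poisson Chernoff bound
$$\Pr(|\xi|\ge t)\le2\exp\big(-\tfrac t2\ln(1+t/\mu)\big)$$
gives $\mathbb Ee^{4a\psi(4\xi)}\le C$, because $a$ is small. Since $\mathbb E\xi^{4i}\le C\mu^{2i}$, Cauchy–Schwarz proves (10).

Split each action count into visits recorded once and visits recorded twice. This writes each of $D_X,D_Y$ as a signed sum of four centered Poisson variables. By convexity, $\Psi(D_X)\Psi(D_Y)$ is at most a sum of sixteen terms $\Psi(4\xi)\Psi(4\xi')$. In each term, either $\xi,\xi'$ are independent with Poisson means at most $\lambda p_1,\lambda p_2$, or they coincide and have Poisson mean $\gamma$. By (10),
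$$\mathbb E[\Psi(D_X)\Psi(D_Y)]\le C\gamma(1+\lambda).$$
So the mean of (9) is at most $Cp_1p_2\min(1,\lambda)$, which is at most $CJ$ by part (a). □

### 8.2 Proof of Lemma 5

Condition also on the bins outside $B_0$. This fixes all the candidates $\pi_s$. Below, sums over $b$ run over $B_0$. Let $D$ be the denominator of $\hat p_2$, and put
$$m_b=\frac{\omega\lambda_b}{\omega\lambda_b+\sqrt n},\qquad m=\sum_bm_b,\qquad h=\min(\sqrt n,\omega).$$
We have $m_b\ge\frac h{2\sqrt n}\min(1,\lambda_b)$ and $h^2\ge\omega=np_1$. By Lemma 3(a),
$$p_2mh\ge c\sqrt n\,\mathcal J_0.\tag{11}$$
In particular, $m\to\infty$.

*The denominator.* Given $N_b$, the vector $X(b)$ is uniform multinomial. The sum $\sum_u\tilde X_u(b)^2$ equals $N_b-N_b^2/n$ plus twice the number of pairs of actions on the same account. The indicators of these pairs are pairwise independent. So the sum has conditional mean $N_b(1-1/n)$ and conditional second moment at most $3N_b^2$.

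The Poisson identity $\mathbb E[N_b\,g(N_b)]=\omega\lambda_b\,\mathbb Eg(N_b+1)$ and Jensen's inequality give
$$\frac{\omega\lambda_b}{\omega\lambda_b+1+\sqrt n}\le\mathbb E[r_bN_b]\le m_b .$$
Thus $\mathbb ED\ge m/2$ and $\operatorname{Var}D\le3m$. It follows that $D\ge m/4$ with high probability.

*The numerator.* Given $X$, the $Y_u(b)$ are independent. Their means are $p_2X_u(b)+\lambda_bq_1p_2$ and their variances are at most $p_2(X_u(b)+\lambda_b)$. For a candidate $\pi$, the numerator therefore equals
$$p_2\sum_br_b\sum_u\tilde X_u(b)\tilde X_{\pi(u)}(b)+E_\pi ,$$
where $E_\pi$ has conditional mean zero. By Cauchy–Schwarz, the first term is at most $p_2D$, with equality for the true matching.

Third central moments add over multinomial trials, so $\mathbb E[\tilde X_u^2\tilde X_v\mid N_b]\le N_b/n$ for all $u,v$. Consequently,
$$\mathbb EE_\pi^2\le p_2\sum_b\mathbb E\Big[r_b^2\Big(N_b+\frac{N_b^2}n+\lambda_bN_b\Big)\Big]\le Cp_2m\Big(\frac1{\sqrt n}+\frac1n+\frac1\omega\Big)\le\frac{Cp_2m}h .$$
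For the third term we used the Poisson identity and $\mathbb E(N_b+1+\sqrt n)^{-2}\le\min\big(n^{-1},(\omega\lambda_b)^{-2}\big)$.

By (11) and Chebyshev's inequality,
$$\Pr\big(|E_\pi|>n^{-1/8}p_2m/4\big)\le Cn^{-1/4}/\mathcal J_0 .$$
Take a union bound over the $O(n^{1/10}\ln n)$ candidates. With high probability, every ratio in Step 4 is at most $p_2(1+n^{-1/8})$, and the ratio of the true matching is at least $p_2(1-n^{-1/8})$. □

### 8.3 Proof of Theorem 2

Both lower bounds use the second moment argument of [4]. Let $L_{uv}$ be the log-likelihood ratio of the transposition $(uv)$ against the identity, for all observations. Put
$$e_1=\Pr(L_{12}\ge0),\quad e_2=\Pr(L_{12}\ge0,L_{13}\ge0),\quad e_3=\Pr(L_{12}\ge0,L_{34}\ge0).$$
Suppose that
$$n^2e_1\to\infty,\qquad e_2=o(ne_1^2),\qquad e_3\le(1+o(1))e_1^2.\tag{12}$$
By Chebyshev's inequality, the number of transpositions at least as likely as the truth then tends to infinity in probability. So the posterior probability of the truth tends to zero in probability. For any $t>0$, the probability that an algorithm is correct while this posterior is at most $t$ is itself at most $t$. Hence (12) forces every success probability to zero.

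With known parameters, $e_3=e_1^2$ by independence. The transpositions $(12)$ and $(13)$ differ by a 3-cycle, so (1) gives
$$e_2\le\mathbb Ee^{(L_{12}+L_{13})/2}\le e^{-3\mathcal J/2}.$$

To bound $e_1$, let $P$ and $P_\pi$ now refer to entire records, and set $Q=e^{\mathcal J}\sqrt{P_{\rm id}P_{(12)}}$. Under $Q$, given $X_1,X_2$, the records $Y_1,Y_2$ are i.i.d. Moreover, $L_{12}=\chi(Y_2)-\chi(Y_1)$, where $\chi(y)=\ln(P(X_1,y)/P(X_2,y))$.

Let $\kappa_i$ be the conditional probability that $\chi(Y_1)\in[i,i+1)$. For an integer $t\ge1$ we have $\sum_{|i-j|\le t}\kappa_i\kappa_j\le(2t+1)\sum_i\kappa_i^2$. This gives a weak form of an inequality of Alon and Yuster [1]:
$$Q(|L_{12}|\le t)\le(2t+1)\,Q(|L_{12}|\le1).$$
Since $\mathbb E_Qe^{\pm L_{12}/2}=e^{\mathcal J}$, the left side is at least $1/2$ for $t=\lceil2\mathcal J+3\rceil$. By the symmetry of $L_{12}$ under $Q$,
$$e_1=e^{-\mathcal J}\,\mathbb E_Q[e^{-L_{12}/2};L_{12}\ge0]\ge\frac{c\,e^{-\mathcal J}}{1+\mathcal J}.$$
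The hypothesis gives $ne^{-\mathcal J/2}\ge(\ln n)^{5/2}$, and (12) follows. □

### 8.4 Proof of Theorem 3

**A random instance.** We use two fixed rates. For each rate $\lambda$, create an independent Poisson number of bins with mean $d_\lambda=\Theta(\ln n/(p_1p_2))$, and shuffle all the bins. The rates and means are chosen at the end, and implicit constants may depend on them.

Call a bin *simple* if it has exactly one action in each domain. Reveal the rate of every other bin, which can only help the algorithm. The order of the bins carries no information. Under a matching $\pi$, the observation is thus a Poisson process on the countable set of bin outcomes. Denote its intensity by $\nu_\pi$. The total mass of $\nu_\pi$ does not depend on $\pi$.

The affinity between the identity and $\pi$ is $e^{-H_\pi}$, where
$$H_\pi=\tfrac12\sum\big(\sqrt{\nu_{\rm id}}-\sqrt{\nu_\pi}\big)^2 .$$
Put $\omega'=n(p_1+p_2-p_1p_2)\le2\bar\omega$. The simple bins of rate $\lambda$ on a given false pair, and on a given true pair, have respective intensities
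$$\nu^-_\lambda=d_\lambda p_1p_2e^{-\lambda\omega'}\lambda^2q_1q_2,\qquad\nu^+_\lambda=d_\lambda p_1p_2e^{-\lambda\omega'}(\lambda^2q_1q_2+\lambda).$$
Let $\nu^\pm=\sum_\lambda\nu^\pm_\lambda$. If $\pi$ moves $k$ accounts, it changes the status of $2k$ pairs. Comparing with the experiment in which every rate is revealed gives
$$H_\pi=\sum_\lambda d_\lambda\big(1-Z_\pi(\lambda)\big)-k\kappa,\tag{13}$$
where
$$\kappa=\sum_\lambda\Big(\sqrt{\nu^+_\lambda}-\sqrt{\nu^-_\lambda}\Big)^2-\big(\sqrt{\nu^+}-\sqrt{\nu^-}\big)^2=2\Big(\sqrt{\nu^+\nu^-}-\sum_\lambda\sqrt{\nu^+_\lambda\nu^-_\lambda}\Big).$$
Write $H$ for the value of $H_\pi$ at a transposition.

**A criterion for failure.** We claim that (12) holds whenever $\limsup H/\ln n<2$.

The normalized geometric mean $Q$ of the laws for the identity and for $(12)$ is a Poisson process of intensity $\sqrt{\nu_{\rm id}\nu_{(12)}}$. Under $Q$, the variable $L_{12}$ is symmetric, with variance
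$$\sum\sqrt{\nu_{\rm id}\nu_{(12)}}\,\ln^2\frac{\nu_{(12)}}{\nu_{\rm id}}\le8H,$$
by the inequality $t^2\le16\sinh^2(t/4)$. Chebyshev's inequality and a change of measure give
$$e_1\ge\tfrac14e^{-H-2\sqrt H}=e^{-H}n^{-o(1)}.$$

Next, $d_\lambda J(\lambda)^2=O(p_1p_2\ln n)=o(1)$. By (1) and (13), a 3-cycle has $H_\pi\ge3H/2-o(1)$. As in Section 8.3, it follows that $e_2\le e^{-3H/2+o(1)}$. This verifies the first two conditions of (12).

For the third, note that $L_{uv}$ depends only on outcomes in the set
$$\mathcal C_{uv}=\{X_u+X_v\ge1,\ Y_u+Y_v\ge1\}.$$
The intersection $\mathcal C=\mathcal C_{12}\cap\mathcal C_{34}$ has the same mass $\mu$ under $\nu_{\rm id}$, $\nu_{(12)}$ and $\nu_{(34)}$, and
$$\mu=O\Big(\sum_\lambda d_\lambda(p_1p_2)^2\Big)=O(n^{-2}\ln n).$$
Let $L'_{12},L'_{34}$ omit the contribution of $\mathcal C$. These two variables and the process on $\mathcal C$ are mutually independent. We split $e_3$ according to whether $\mathcal C$ contains a point.

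Since $e_1\ge e^{-\mu}\Pr(L'_{12}\ge0)$, the case with no point contributes at most $e^\mu e_1^2$. In the other case, bound the indicator by $e^{(L_{12}+L_{34})/2}$. Each of $\mathbb Ee^{L'_{12}/2}$ and $\mathbb Ee^{L'_{34}/2}$ is at most $e^{-H+\mu}$. The nonempty process on $\mathcal C$ contributes the factor
$$e^{-\mu}\Big(\exp\Big(\sum_{\mathcal C}\sqrt{\nu_{(12)}\nu_{(34)}}\Big)-1\Big)\le\mu .$$
Thus $e_3\le e^\mu e_1^2+\mu e^{2\mu-2H}=(1+o(1))e_1^2$, which proves the claim.

**Bounded $\bar\omega$.** Take rates 1 and 2, with $d_1=d_2=d$ and
$$d\,(J(1)+J(2))=(2+2\varepsilon_0)\ln n .$$
Then $\mathcal J\ge(2+\varepsilon_0)\ln n$ with high probability. By Lemma 3(a), $dp_1p_2\ge(\ln n)/3$.

The four numbers $\nu^\pm_\lambda/(dp_1p_2)$ stay in a compact subset of $(0,\infty)$. Also, $\nu^+_1/\nu^-_1\to2$ and $\nu^+_2/\nu^-_2\to3/2$. Strictness in Cauchy–Schwarz therefore gives $\kappa\ge c_0\ln n$, where $c_0>0$ does not depend on $\varepsilon_0$. By (13),
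$$H\le(2+2\varepsilon_0-2c_0)\ln n .$$
The criterion applies with $\varepsilon_0=c_0/2$.

**Vanishing $\bar\omega$.** Take rates 1 and a large constant $\Lambda$, with $d_1p_1p_2=(\Lambda/2)\ln n$ and $d_\Lambda=d_1/\Lambda$. By Lemma 3(a), $\mathcal J\ge(\Lambda/15)\ln n$ with high probability. The simple bins contribute to $H$ the amount
$$2\big(\sqrt{\nu^+}-\sqrt{\nu^-}\big)^2\le\frac{(\nu^+-\nu^-)^2}{2\nu^-}\le(1+o(1))\ln n .$$
Any other outcome in $\mathcal C_{12}$ requires a third action. A given bin has such an outcome with probability $O(p_1p_2\bar\omega)$, so these outcomes contribute $O(\bar\omega\ln n)=o(\ln n)$. The criterion applies for every fixed $\Lambda$, and we take $\Lambda=15(2+\varepsilon_0)$.

In both cases, the success probability averaged over the random rates tends to zero, while $\mathcal J\ge(2+\varepsilon_0)\ln n$ with probability tending to one. Some deterministic sequence of rate vectors therefore has both properties. □
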